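\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
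\newcommand{\bLambda}{\boldsymbol{\Lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Spectral embedding in an adapted norm: a short proof of the\\ limit theorems for the generalised random dot product graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the generalised random dot product graph, adjacency spectral embedding recovers all latent positions simultaneously, and its error at any given node is Gaussian in the limit. This paper gives a short, self-contained proof of this result of Rubin-Delanchy, Cape, Tang and Priebe. We construct a random norm, dominating the maximum norm, in which the signal is bounded and the noise is a small operator. One count of walks shows that the norm exists, and first-order perturbation of the eigenvector equation does the rest. The proof uses no series expansion, leave-one-out construction, Davis--Kahan theorem or matrix concentration inequality. It gives the rate $(\log n/n)^{1/2}$ once the average degree outgrows $\log n$, and the Gaussian limit once it outgrows $\log^2 n$, improving on the original statements. The same method proves the normalised Laplacian counterparts, originally stated without proof, when the latent distribution is supported away from the origin.
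\end{abstract}

\section{Introduction}
Many statistical analyses of a network begin by turning its nodes into points. In spectral embedding, the coordinates are read from a few eigenvectors of the adjacency or normalised Laplacian matrix, and the point cloud is passed to a clustering or other geometric procedure. To justify this, one wants to control the error node by node, and not merely on average.

For the random dot product graph, such control was obtained by \citet{lyzinski}, \citet{athreya} and \citet{tangpriebe}. \citet{rctp} removed the positive-definiteness built into that model. Their main result (Theorems~3 and~4 of the arXiv version, proved jointly) is that, after an indefinite orthogonal alignment, the adjacency spectral embedding is uniformly consistent and obeys a central limit theorem, provided the average degree grows polylogarithmically.

The difficulty is one of norms. Write the adjacency matrix as $\bA=\bP+\bE$, where $\bP$ has low rank and its non-zero eigenvalues are of the order of the average degree, $N$. In the Euclidean norm, $\bE$ is a much smaller operator than $\bP$, but that norm says little about a single node. The maximum norm sees every node and has its own perturbation theory \citep{fwz}, but in it $\bE$ is typically as large as $\bP$.

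There are two established ways around this. The first expands the eigenvectors as an infinite series in powers of $\bE$ \citep{erdos,eldridge,cape}. Low powers are bounded entrywise by a combinatorial lemma, and high powers by a separate spectral norm estimate. This is the route of \citet{rctp}. Its most concise form known to us is that of \citet{cape}, who take both estimates as assumptions and prove their limit theorem for positive eigenvalues. The second way is leave-one-out analysis \citep{abbe,ccfm}, which compares the eigenvectors with those of $n$ auxiliary matrices, each independent of one node's edges. \citet{xie} used it to obtain Gaussian approximations at logarithmic degree, allowing eigenvalues of both signs.

Our approach is to change the norm. With $\ell=\lceil\log_2 n\rceil$ and $\kappa$ a constant multiple of $(N\log n)^{1/2}$, let
\begin{equation}\label{eq:norm}
\tn{x}=n^{1/2}\max_{0\le k<\ell}\,(2\kappa)^{-k}\|\bE^kx\|_\infty,\qquad x\in\R^n.
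\end{equation}
This norm controls every coordinate. With high probability, $\bE$ has operator norm at most $2\kappa\ll N$ in it, and the leading unit eigenvectors of $\bP$ are bounded in it. A textbook perturbation argument then gives nodewise conclusions directly.

The ingredients have precursors. Making an operator small by building its powers into the norm is a classical device \citep{rota}. Our walk count is a crude form of the moment method \citep{furedi}. That method was applied to the entries of $\bE^kx$ by \citet{erdos}, \citet{eldridge} and \citet{mao}, and bounds losing only $(\log n)^{1/2}$ per power appear in \citet{ccf}; see also \citet{yan}. The approximate commutation of eigenvalues with the alignment matrix is an idea used by \citet{cape} and \citet{rctp}. What we have not seen before is the use of an adapted norm for nodewise eigenvector analysis, and the resulting reduction of the theorem to a single count. No result from these papers is assumed.

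Section~\ref{sec:model} sets out the embedding and the model. Section~\ref{sec:asymptotics} states the theorems and compares the proof with earlier ones, and Section~\ref{sec:conclusion} closes the paper. The main result is proved in Appendix~\ref{app:ase}. Appendix~\ref{app:lse}, which that proof does not need, treats the Laplacian.

\section{Spectral embedding and the model}\label{sec:model}
We observe a symmetric matrix $\bA\in\{0,1\}^{n\times n}$ with zero diagonal. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $V_i$ is the $i$th row of a matrix $\bV$, written as a column. Integers $p\ge1$ and $q\ge0$ are fixed, $d=p+q$, and $\bJ=\bI_{p,q}=\diag(\bI_p,-\bI_q)$.

\begin{definition}[Spectral embedding]
Given a symmetric matrix, select its $d$ eigenvalues of greatest modulus and list them, from most positive to most negative, in a diagonal matrix $\hat\bS$. Let the columns of $\hat\bU$ be matching orthonormal eigenvectors. The spectral embedding of the matrix is $\hat\bU|\hat\bS|^{1/2}$. We write $\hat\bX$ for the embedding of $\bA$, and $\breve\bX$ for that of $\bL=\bD^{-1/2}\bA\bD^{-1/2}$, where $\bD=\diag(\bA\mathbf 1)$.
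\end{definition}

\begin{definition}[Generalised random dot product graph]\label{def:model}
Let $F$ be a distribution on $\R^d$ with support $\mathcal X$, such that $x^\top\bJ y\in[0,1]$ on $\mathcal X^2$ and $\bDelta=\Ex(\xi\xi^\top)$ is invertible, where $\xi\sim F$. Let $\rho_n\in(0,1]$ either equal $1$ or tend to $0$. Draw $\xi_1,\dots,\xi_n$ independently from $F$, let $\bX$ have rows $X_i=\rho_n^{1/2}\xi_i$, and put $\bP=\bX\bJ\bX^\top$. Given $\bX$, the entries $\bA_{ij}$, $i<j$, are independent Bernoulli variables with means $\bP_{ij}$.
\end{definition}

When $\rho_n\to0$, the upper bound $1$ on $x^\top\bJ y$ is only a normalisation, since a constant factor can be moved between $F$ and $\rho_n$.

\subsection{Identifiability}\label{sec:align}
The matrix $\bP$ determines $\bX$ only up to the group $\mathbb O(p,q)=\{\bQ:\bQ\bJ\bQ^\top=\bJ\}$. We use exactly the alignment of \citet{rctp}. Suppose $\bX$ has rank $d$, which fails with exponentially small probability. Let $\tilde\bX=\bU|\bS|^{1/2}$ be the embedding of $\bP$, and $\hat\bX=\hat\bU|\hat\bS|^{1/2}$ that of $\bA$.
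\begin{enumerate}
\item The matrix $\bW_\star$ is block diagonal, with blocks of sizes $p$ and $q$. Each block is $\bW_1\bW_2^\top$, where $\bW_1\bSigma\bW_2^\top$ is a singular value decomposition of the corresponding diagonal block of $\bU^\top\hat\bU$.
\item The matrix $\bQ_{\bX}\in\mathbb O(p,q)$ is defined by $\bX=\tilde\bX\bQ_{\bX}$.
\end{enumerate}
We call $\bQ=\bQ_{\bX}^\top\bW_\star\in\mathbb O(p,q)$ the \emph{alignment} of the pair $(\bA,\bX)$. The same recipe applies to any symmetric matrix and any $n\times d$ matrix of rank $d$.

\section{Asymptotics}\label{sec:asymptotics}
The model of Definition~\ref{def:model} is assumed throughout. A random variable is $\OP(f(n))$ if, for every $a>0$, there is a constant $C$ such that its modulus exceeds $Cf(n)$ with probability at most $n^{-a}$ for all large $n$. The notation $f=\omega(g)$ means $f/g\to\infty$. To treat both sparsity regimes together, put
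\[
\sigma^2(x,y)=\begin{cases}(x^\top\bJ y)(1-x^\top\bJ y)&\text{if }\rho_n=1,\\ x^\top\bJ y&\text{if }\rho_n\to0.\end{cases}
\]

\subsection{Results for the adjacency matrix}

\begin{theorem}[Uniform consistency]\label{thm:unif}
If $n\rho_n=\omega(\log n)$, then
\[
\max_i\|\bW_\star\hat X_i-\tilde X_i\|=\OP\Bigl(\sqrt{\tfrac{\log n}{n}}\Bigr),\qquad
\max_i\|\bQ\hat X_i-X_i\|=\OP\Bigl(\sqrt{\tfrac{\log n}{n}}\Bigr).
\]
\end{theorem}

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let $n\rho_n=\omega(\log^2n)$, and fix $x_1,\dots,x_m\in\mathcal X$. Given $\xi_i=x_i$ for $i\le m$, the vectors
\[
n^{1/2}(\bQ\hat X_i-X_i)=n^{1/2}\bQ_{\bX}^\top(\bW_\star\hat X_i-\tilde X_i),\qquad i\le m,
\]
converge jointly in law to independent centred Gaussian vectors with covariances
\[
\bSigma(x_i)=\bJ\bDelta^{-1}\,\Ex\{\sigma^2(x_i,\xi)\,\xi\xi^\top\}\,\bDelta^{-1}\bJ.
\]
\end{theorem}

\citet{rctp} assume $n\rho_n=\omega(\log^{4c}n)$ and obtain the rate $n^{-1/2}\log^cn$, for some universal $c>1$. Theorems~\ref{thm:unif} and~\ref{thm:clt} give their statements for every $c\ge1/2$.

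\begin{remark}[Proof overview]
Lemma~\ref{lem:count} counts walks, distinguishing only between steps that reach a new node and steps that do not. Lemma~\ref{lem:norm} converts the count into the properties of the norm~\eqref{eq:norm}. Lemma~\ref{lem:perturb} is deterministic, and linearises the aligned embedding in any norm that dominates the Euclidean one. Theorem~\ref{thm:unif} is the resulting bound on the error, and Theorem~\ref{thm:clt} is the classical central limit theorem for its linear term.
\end{remark}

\subsection{Discussion}
The saving comes from three places. First, the dependence of $\hat\bU$ on $\bE$ is no longer an issue. The series and leave-one-out methods both exist to bound the rows of $\bE\hat\bU$ in spite of this dependence. The inequality $\tn{\bE x}\le2\kappa\tn{x}$ holds for all $x$ at once, so it applies to the columns of $\hat\bU$. There are no auxiliary eigenvectors to construct, align and compare.

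Second, the powers of $\bE$ are handled once. The norm holds the same information as the series, but no later step mentions it. In the original proof, the expansion is divided into three series, whose low and high orders are bounded separately, with a commutator estimate at every order. Here one estimate, \eqref{eq:commute}, suffices.

Third, no separate bound on $\|\bE\|$ is needed, whereas both earlier routes import one. Eigenvalues are bounded by any operator norm, so this bound is a consequence of Lemma~\ref{lem:norm}. The Davis--Kahan theorem is likewise replaced by the eigenvector equation itself. The count also tolerates a non-centred diagonal, so there is no need to add self-loops.

We do not claim the weakest known sparsity conditions. In particular, the longer argument of \citet{xie} gives a Gaussian limit, with a rate, at degrees of order $\log n$.

\subsection{Results for the normalised Laplacian}
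Put $\mu=\Ex(\xi)$ and $\tau(x)=x^\top\bJ\mu$. The target of $\breve\bX$ is the matrix $\breve\bY$ with rows $\breve Y_i=X_i/(\sum_j\bP_{ij})^{1/2}$, and $\breve\bQ$ denotes the alignment of $(\bL,\breve\bY)$.

\begin{theorem}[Uniform consistency, Laplacian case]\label{thm:lunif}
If $0\notin\mathcal X$ and $n\rho_n=\omega(\log n)$, then
\[
\max_i\|\breve\bQ\breve X_i-\breve Y_i\|=\OP\Bigl(\tfrac{(\log n)^{1/2}}{n\rho_n^{1/2}}\Bigr).
\]
\end{theorem}

\begin{theorem}[Central limit theorem, Laplacian case]\label{thm:lclt}
Let $0\notin\mathcal X$ and $n\rho_n=\omega(\log^2n)$, and fix $x_1,\dots,x_m\in\mathcal X$. Given $\xi_i=x_i$ for $i\le m$, the vectors $n\rho_n^{1/2}(\breve\bQ\breve X_i-\breve Y_i)$, $i\le m$, converge jointly in law to independent centred Gaussian vectors with covariances $\Ex\{\sigma^2(x_i,\xi)\,h_i(\xi)h_i(\xi)^\top\}$, where
\[
h_i(y)=\frac{\bJ\breve\bDelta^{-1}}{\tau(x_i)^{1/2}}\Bigl(\frac{y}{\tau(y)}-\frac{\breve\bDelta\bJ x_i}{2\tau(x_i)}\Bigr),
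\qquad \breve\bDelta=\Ex\Bigl\{\frac{\xi\xi^\top}{\tau(\xi)}\Bigr\}.
\]
\end{theorem}

\citet{rctp} state the corresponding results without proof and without the condition $0\notin\mathcal X$, but some such condition is needed. If $d=1$, $\rho_n=1$ and $F$ is uniform on $[0,1]$, the first node is isolated with probability $\int_0^1(1-x/2)^{n-1}dx\ge1/n$, so $\bL$ is undefined too often for an $\OP$ bound to hold. An equivalent condition is imposed by \citet{park}, who prove a central limit theorem for $q=0$ at the same sparsity. Leave-one-out analysis needs substantial changes to cope with degree normalisation \citep{deng,ke}. Here it is enough to adapt the norm to two matrices instead of one.

\section{Conclusion}\label{sec:conclusion}
The nodewise theory of spectral embedding for the generalised random dot product graph reduces to first-order perturbation in a suitable norm. To construct the norm, one needs only that the noise entries are bounded and, above the diagonal, independent and centred with small variance. The same perturbation lemma then serves for the adjacency matrix and the normalised Laplacian, whatever the signs of their eigenvalues.

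\appendix
\section{Proof of Theorems~\ref{thm:unif} and~\ref{thm:clt}}\label{app:ase}

\subsection{Preliminaries}
Besides Markov's inequality and elementary linear algebra, we use three textbook facts.
\begin{itemize}
\item \emph{Weyl's inequality.} The ordered eigenvalues of symmetric matrices $\bM$ and $\bM+\bZ$ differ by at most $\|\bZ\|$.
\item \emph{Hoeffding's inequality.} An average of $n$ independent variables in $[-b,b]$ is further than $t$ from its mean with probability at most $2e^{-nt^2/(2b^2)}$.
\item \emph{Lindeberg's theorem.} Sums of independent centred random vectors are asymptotically centred Gaussian, with the limiting covariance, if their covariances converge and the summands are bounded by constants tending to zero.
\end{itemize}

The set $\mathcal X$ is bounded. Indeed, it contains a basis $z_1,\dots,z_d$ because $\bDelta$ is invertible, and the isomorphism $x\mapsto(x^\top\bJ z_k)_{k\le d}$ sends $\mathcal X$ into $[0,1]^d$. By Hoeffding's inequality, for each fixed $t>0$,
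\begin{equation}\label{eq:lln}
\Bigl\|n^{-1}\sum_i\xi_i\xi_i^\top-\bDelta\Bigr\|\le t\quad\text{except with exponentially small probability.}
\end{equation}
This remains true given $\xi_1,\dots,\xi_m$, which affect the average by $O(1/n)$.

Write $N=n\rho_n$ and $\bE=\bA-\bP$. All entries of $\bE$ lie in $[-1,1]$. Given $\bX$, the diagonal entries are constant, and those above the diagonal are independent and centred, with variance at most $\rho_n$.

\subsection{Proof details}
\subsubsection{The norm}
In the next two lemmas, probabilities and expectations are conditional on $\bX$.

\begin{lemma}\label{lem:count}
Fix a node $j_0$, a positive integer $T\le N$, and integers $0\le\pi(t)<t$ for $t=1,\dots,T$. Then
\[
\sum_{j_1,\dots,j_T}\Bigl|\Ex\prod_{t=1}^T\bE_{j_{\pi(t)}j_t}\Bigr|\le(4NT)^{T/2}.
\]
\end{lemma}
\begin{proof}
Call step $t$ \emph{new} if $j_t\notin\{j_0,\dots,j_{t-1}\}$. The new steps, $\nu$ in number, use distinct off-diagonal pairs $\{j_{\pi(t)},j_t\}$. The expectation vanishes unless each of these pairs occurs at least twice in the product. In that case $\nu\le T/2$ and, keeping two factors for each such pair and bounding the rest by $1$, the expectation has modulus at most $\rho_n^\nu$. There are at most $2^T$ choices for the set of new steps. Each arises from at most $n^\nu T^{T-\nu}$ sequences, and so contributes at most $N^\nu T^{T-\nu}\le(NT)^{T/2}$.
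\end{proof}

\begin{lemma}\label{lem:norm}
Let $N=\omega(\log n)$ and $a>0$, and put $\ell=\lceil\log_2n\rceil$ and $\kappa=(2^{a+8}N\ell)^{1/2}$. For all large $n$ and any fixed $y_1,\dots,y_d\in\R^n$, with probability at least $1-n^{-a}$ the norm~\eqref{eq:norm} satisfies
\[
n^{1/2}\|x\|_\infty\le\tn{x}\quad\text{and}\quad\tn{\bE x}\le2\kappa\tn{x}\qquad\text{for all }x\in\R^n,
\]
with equality in the first relation for $x=y_1,\dots,y_d$.
\end{lemma}
\begin{proof}
Fix a vector $x$, a node $i$ and $1\le k\le\ell$. Let $r=2\lceil\ell/k\rceil$ and $T=kr$, so that $2\ell\le T\le4\ell\le N$. Expand $\{(\bE^kx)_i\}^r$ as a sum over $r$ walks of length $k$ from $i$. This gives the products in Lemma~\ref{lem:count}, with coefficients of modulus at most $\|x\|_\infty^r$. Here $j_0=i$, $\pi(t)=0$ at the first step of each walk, and $\pi(t)=t-1$ otherwise. As $r$ is even, Markov's inequality gives
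\begin{equation}\label{eq:tail}
\mathbb P\bigl\{|(\bE^kx)_i|>\kappa^k\|x\|_\infty\bigr\}\le(16N\ell/\kappa^2)^{T/2}\le n^{-a-4}.
\end{equation}
Take a union bound over $i$, over $k\le\ell$, and over $x$ among $y_1,\dots,y_d$ and the standard basis vectors, which makes fewer than $n^4$ events. With probability at least $1-n^{-a}$, we get $\|\bE^kx\|_\infty\le\kappa^k\|x\|_\infty$ for all these $k$ and $x$.

The first relation is the term $k=0$ of~\eqref{eq:norm}, and for $y_1,\dots,y_d$ this term is the largest. The bound for basis vectors says that every entry of $\bE^\ell$ has modulus at most $\kappa^\ell$. Hence, for \emph{every} $x$,
\[
\|\bE^\ell x\|_\infty\le n\kappa^\ell\|x\|_\infty\le(2\kappa)^\ell\|x\|_\infty.
\]
Including $k=\ell$ therefore does not increase the maximum in~\eqref{eq:norm}, and
\[
\tn{\bE x}=2\kappa\,n^{1/2}\max_{1\le k\le\ell}(2\kappa)^{-k}\|\bE^kx\|_\infty\le2\kappa\tn{x}.\qedhere
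\]
\end{proof}

\subsubsection{The perturbation}
Let $\tn{\cdot}$ now be any norm on $\R^n$ with $\|x\|\le\tn{x}$. For $n\times d$ matrices put $\tn{\bV}=\max_{\|v\|=1}\tn{\bV v}$, so that $\|\bV\|\le\tn{\bV}$ and $\tn{\bV\bB}\le\tn{\bV}\,\|\bB\|$. The notation $O(\cdot)$ refers to this norm for $n\times d$ matrices, and to the spectral norm for $d\times d$ matrices.

\begin{lemma}\label{lem:perturb}
Let $\bY\in\R^{n\times d}$ and $\bG=\bY^\top\bY$ satisfy $\tn{\bY}\le K$ and $\|\bG^{-1}\|\le K$. Let $\bZ$ be symmetric, with $\tn{\bZ x}\le\eta\tn{x}$ for all $x$. Put $\bM=\bY\bJ\bY^\top$, let $\hat\bY$ be the spectral embedding of $\bM+\bZ$, and let $\bQ=\bQ_{\bY}^\top\bW_\star$ be the alignment of $(\bM+\bZ,\bY)$. If $\eta$ is small enough, then $\bQ_{\bY}^{\pm1}=O(1)$ and
\begin{equation}\label{eq:linear}
\hat\bY\bQ^\top-\bY=\bZ\bY\bG^{-1}\bJ+O(\delta),\qquad\delta=\eta^2+\|\bY^\top\bZ\bY\|.
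\end{equation}
In particular, $\hat\bY\bQ^\top-\bY=O(\eta)$. All constants depend only on $K$ and $d$.
\end{lemma}
\begin{proof}
\emph{Eigenvalues.} Write $\bM=\bU\bS\bU^\top$ and $\hat\bY=\hat\bU|\hat\bS|^{1/2}$ as in Section~\ref{sec:align}. The columns of $\bY\bG^{-1/2}$ are an orthonormal basis of the range of $\bM$, in which $\bM$ has matrix $\bG^{1/2}\bJ\bG^{1/2}$. So $\bS$ has the signs of $\bJ$, $\bS^{\pm1}=O(1)$, and $\bU$ is $\bY\bG^{-1/2}$ times an orthogonal matrix. It follows that $\bU=O(1)$, that $\bU^\top\bZ\bU=O(\delta)$, and that $\bQ_{\bY}=|\bS|^{-1/2}\bU^\top\bY$ and its inverse are $O(1)$. Applying the hypothesis on $\bZ$ to its eigenvectors gives $\|\bZ\|\le\eta$. By Weyl's inequality, $\hat\bS$ also has the signs of $\bJ$, and $\hat\bS^{\pm1}=O(1)$.

\emph{Eigenvectors.} Put $\bH=\bU^\top\hat\bU$ and $\bB=\bS\bH\hat\bS^{-1}=O(1)$. The equation $(\bM+\bZ)\hat\bU=\hat\bU\hat\bS$ reads
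\[
\hat\bU=\bU\bB+\bZ\hat\bU\hat\bS^{-1}.
\]
Thus $\tn{\hat\bU}\le O(1)+O(\eta)\tn{\hat\bU}$, and so $\hat\bU=O(1)$. Substituting back once, and then again,
\begin{equation}\label{eq:twoterms}
\hat\bU=\bU\bB+O(\eta),\qquad\hat\bU=\bU\bB+\bZ\bU\bB\hat\bS^{-1}+O(\eta^2).
\end{equation}

\emph{Alignment.} The first relation in~\eqref{eq:twoterms} gives $\|\bI-\bH^\top\bH\|=\|(\bI-\bU\bU^\top)\hat\bU\|^2=O(\eta^2)$, and also
\begin{equation}\label{eq:commute}
\bH\hat\bS-\bS\bH=\bU^\top\bZ\hat\bU=\bU^\top\bZ\bU\bB+O(\eta^2)=O(\delta).
\end{equation}
The $(i,j)$ entry on the left is $\bH_{ij}(\hat\bS_{jj}-\bS_{ii})$. Eigenvalues of opposite sign are separated by a constant, so the off-diagonal blocks of $\bH$ are $O(\delta)$. Its diagonal blocks therefore have singular values $1+O(\delta)$, whence $\bH=\bW_\star+O(\delta)$. Now~\eqref{eq:commute} gives $\bB=\bW_\star+O(\delta)$ and $\bW_\star\hat\bS-\bS\bW_\star=O(\delta)$. Read entrywise, the latter implies
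\[
\bW_\star f(\hat\bS)=f(\bS)\bW_\star+O(\delta)\qquad\text{for }f(s)=|s|^{1/2}\text{ and }f(s)=|s|^{1/2}/s,
\]
because both functions are Lipschitz outside any neighbourhood of zero. Replace $\bB$ by $\bW_\star$ in the second relation of~\eqref{eq:twoterms}, and multiply on the right by $|\hat\bS|^{1/2}\bW_\star^\top\bQ_{\bY}$:
\[
\hat\bY\bQ^\top=(\bU+\bZ\bU\bS^{-1})|\bS|^{1/2}\bQ_{\bY}+O(\delta)=\bY+\bZ\bU\bS^{-1}\bU^\top\bY+O(\delta).
\]
Since $\bY=\bM\bY\bG^{-1}\bJ$, we have $\bU\bS^{-1}\bU^\top\bY=\bY\bG^{-1}\bJ$, which proves~\eqref{eq:linear}. Both terms on its right are $O(\eta)$.
\end{proof}

\subsubsection{Uniform consistency}
Take $\bY=N^{-1/2}\bX$, whose rows are $n^{-1/2}\xi_i$, and $\bZ=\bE/N$. Then $\bM+\bZ=\bA/N$ and $\hat\bY=N^{-1/2}\hat\bX$, and the rescaling leaves $\bW_\star$ and $\bQ_{\bX}$ unchanged. Apply Lemma~\ref{lem:norm} to the columns of $\bY$. By~\eqref{eq:lln} and the boundedness of $\mathcal X$, with probability at least $1-2n^{-a}$ the hypotheses of Lemma~\ref{lem:perturb} hold with a constant $K$ and
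\[
\eta=2\kappa/N=O\{(\log n/N)^{1/2}\}\to0.
\]
Every row of an $n\times d$ matrix satisfies $\|V_i\|\le n^{-1/2}\tn{\bV}$. Hence
\[
\max_i\|\bQ\hat X_i-X_i\|\le(N/n)^{1/2}\,\tn{\hat\bY\bQ^\top-\bY}=O\{(\log n/n)^{1/2}\}.
\]
The same bound holds for $\bW_\star\hat X_i-\tilde X_i=\bQ_{\bX}^{-\top}(\bQ\hat X_i-X_i)$. As $a$ is arbitrary, Theorem~\ref{thm:unif} follows.\qed

\subsubsection{The Gaussian limit}
Condition on $\xi_i=x_i$ for $i\le m$, which does not affect the argument just given. We need two routine facts about linear functions of $\bE$.

\begin{lemma}\label{lem:sums}
\textnormal{(a)} Let $c_{ij}$ be functions of $\bX$ with $\max_{i,j}|c_{ij}|\le C/n$, with probability tending to one. Then $N^{-1/2}\sum_{i,j}c_{ij}\bE_{ij}\to0$ in probability.

\textnormal{(b)} For bounded measurable $g_1,\dots,g_m:\mathcal X\to\R^d$, the sums $N^{-1/2}\sum_j\bE_{ij}g_i(\xi_j)$, $i\le m$, converge jointly in law to independent centred Gaussian vectors with covariances $\Ex\{\sigma^2(x_i,\xi)g_i(\xi)g_i(\xi)^\top\}$.
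\end{lemma}
\begin{proof}
(a) Given any $\bX$ for which the bound holds, $\sum c_{ij}\bE_{ij}$ has mean at most $C$ in modulus and variance at most $2C^2$.

(b) The terms $j\le m$ contribute $O(N^{-1/2})$. For $j>m$, the vectors $N^{-1/2}(\bE_{ij}g_i(\xi_j))_{i\le m}\in\R^{md}$ are independent, centred and uniformly $O(N^{-1/2})$. Given $\xi_j$, the variables $\bE_{1j},\dots,\bE_{mj}$ are independent and centred, with variances $\rho_nx_i^\top\bJ\xi_j(1-\rho_nx_i^\top\bJ\xi_j)$. So the covariance of the sum is block diagonal with the stated limit, and Lindeberg's theorem applies.
\end{proof}

With probability tending to one, row $i$ of~\eqref{eq:linear}, multiplied by $(nN)^{1/2}$, reads
\[
n^{1/2}(\bQ\hat X_i-X_i)=\bJ\bG^{-1}N^{-1/2}\sum_j\bE_{ij}\xi_j+O(N^{1/2}\delta).
\]
Here $N^{1/2}\delta=O(N^{-1/2}\log n)+N^{-1/2}\|\bY^\top\bE\bY\|$. This tends to zero in probability, by $N=\omega(\log^2n)$ and Lemma~\ref{lem:sums}(a). Also $\bG\to\bDelta$ in probability, by~\eqref{eq:lln}. Theorem~\ref{thm:clt} follows from Lemma~\ref{lem:sums}(b) with $g_i(y)=y$.\qed

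\section{Proof of Theorems~\ref{thm:lunif} and~\ref{thm:lclt}}\label{app:lse}

\subsection{Preliminaries}
For $x\in\mathcal X$, the number $\tau(x)=\Ex(x^\top\bJ\xi)$ is the mean of a non-negative variable. It vanishes only if $x^\top\bJ\xi=0$ almost surely, which forces $x=0$. As $\mathcal X$ is compact and omits the origin, $\tau\ge2\gamma$ on $\mathcal X$ for some $\gamma>0$. Put
\[
\tau_i=N^{-1}\sum_j\bP_{ij}=\xi_i^\top\bJ\Bigl(n^{-1}\sum_j\xi_j\Bigr).
\]
By Hoeffding's inequality, $\max_i|\tau_i-\tau(\xi_i)|\to0$ in probability, and all $\tau_i$ lie in $[\gamma,1]$ except with exponentially small probability. This is also true given $\xi_1,\dots,\xi_m$. We work on that event.

Let $\bLambda=\diag(\tau_i^{-1/2})$ and $\bY=\breve\bY=N^{-1/2}\bLambda\bX$, whose rows are $(n\tau_i)^{-1/2}\xi_i$. Then $\bG=n^{-1}\sum_i\xi_i\xi_i^\top/\tau_i$ tends to $\breve\bDelta$ in probability. By~\eqref{eq:lln} and $\tau_i\le1$, it has bounded inverse except with exponentially small probability. Define
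\[
\bE_1=\bLambda\bE\bLambda,\qquad\bE_2=\bLambda^2\diag(\bE\mathbf 1),\qquad\bZ_1=\bE_1/N,\qquad\bZ_2=\bE_2/N.
\]
With $\bM=\bY\bJ\bY^\top$, we have $\bD=N\bLambda^{-2}(\bI+\bZ_2)$ and, when all degrees are positive,
\begin{equation}\label{eq:lap}
\bL=(\bI+\bZ_2)^{-1/2}(\bM+\bZ_1)(\bI+\bZ_2)^{-1/2}.
\end{equation}

\subsection{Proof details}
\subsubsection{The norm}
Condition on $\bX$. A \emph{word} $w$ of length $|w|=k$ is a product of $k$ factors, each equal to $\bE_1$ or $\bE_2$. We have
\[
(\bE_1x)_u=\sum_j(\tau_u\tau_j)^{-1/2}\bE_{uj}x_j,\qquad(\bE_2x)_u=\sum_j\tau_u^{-1}\bE_{uj}x_u.
\]
Thus each factor selects a pair $\{u,j\}$ at the current node $u$, after which $\bE_1$ moves to $j$ and $\bE_2$ stays at $u$. So $\{(wx)_i\}^r$ again expands into the products of Lemma~\ref{lem:count}, with $T=kr$ and coefficients of modulus at most $\gamma^{-T}\|x\|_\infty^r$. Now $\pi(t)$ is the last earlier step of the same walk that used $\bE_1$, or $0$ if there is none. Hence~\eqref{eq:tail} holds with $w$ in place of $\bE^k$ and $\kappa'=\kappa/\gamma$ in place of $\kappa$.

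There are at most $4n$ words of length at most $\ell$, so the union bound over nodes, words, columns of $\bY$ and basis vectors still has fewer than $n^4$ terms. Outside an event of probability $n^{-a}$, the norm
\[
\tn{x}=n^{1/2}\max_{0\le|w|<\ell}(2\kappa')^{-|w|}\|wx\|_\infty\ \ge\ n^{1/2}\|x\|_\infty
\]
therefore has $\tn{\bY}=O(1)$, and words of length $\ell$ satisfy $\|wx\|_\infty\le(2\kappa')^\ell\|x\|_\infty$ for every $x$. Including those words does not increase the maximum, so $\bZ_1$ and $\bZ_2$ both have operator norm at most $\eta=2\kappa'/N=O\{(\log n/N)^{1/2}\}$.

\subsubsection{Uniform consistency and the Gaussian limit}
For $n\times n$ matrices, let $O(\cdot)$ refer to this operator norm. Since $\tn{\bM x}\le\tn{\bY}\,\|\bY\|\,\|x\|$, we have $\bM=O(1)$. The diagonal matrix $\bZ_2$ has entries of modulus at most $\eta<1$, so all degrees are positive, and the binomial series gives $(\bI+\bZ_2)^{-1/2}=\bI-\tfrac12\bZ_2+O(\eta^2)$. From~\eqref{eq:lap} we obtain the linearisation used by \citet{tangpriebe}, now in the adapted norm:
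\[
\bZ:=\bL-\bM=\bZ_1-\tfrac12(\bZ_2\bM+\bM\bZ_2)+O(\eta^2)=O(\eta).
\]
Lemma~\ref{lem:perturb} gives $\max_i\|\breve\bQ\breve X_i-\breve Y_i\|=O(n^{-1/2}\eta)$, which is Theorem~\ref{thm:lunif}.

For Theorem~\ref{thm:lclt}, put $\delta'=\eta^2+\|\bY^\top\bZ_1\bY\|+\|\bY^\top\bZ_2\bY\|$. The entries of $\bY^\top\bE_1\bY$ and $\bY^\top\bE_2\bY$ are sums of the kind in Lemma~\ref{lem:sums}(a), so $N^{1/2}\delta'\to0$ in probability. As $\bM=\bY\bJ\bY^\top$, both $\delta$ and $\bM\bZ_2\bY$ are $O(\delta')$. Using $\bM\bY\bG^{-1}\bJ=\bY$, equation~\eqref{eq:linear} becomes
\[
\breve\bX\breve\bQ^\top-\bY=\bZ_1\bY\bG^{-1}\bJ-\tfrac12\bZ_2\bY+O(\delta').
\]
Row $i\le m$, multiplied by $(nN)^{1/2}=n\rho_n^{1/2}$, reads
\[
n\rho_n^{1/2}(\breve\bQ\breve X_i-\breve Y_i)=N^{-1/2}\sum_j\bE_{ij}\,\tau_i^{-1/2}\Bigl(\frac{\bJ\bG^{-1}\xi_j}{\tau_j}-\frac{x_i}{2\tau_i}\Bigr)+O(N^{1/2}\delta').
\]
The vector multiplying $\bE_{ij}$ in the sum is a function of $\bX$, and its largest distance $\epsilon_n$ from $h_i(\xi_j)$, over $j$, tends to zero in probability. Replacing it by $h_i(\xi_j)$ changes the right-hand side by a vector whose second moment given $\bX$ is at most $\epsilon_n^2(N+1)/N$. Lemma~\ref{lem:sums}(b), with $g_i=h_i$, completes the proof.\qed

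\end{document}
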